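\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\C{\mathbb{C}}
\newcommand\diag{\operatorname{diag}}
\newcommand\rank{\operatorname{rank}}
\newcommand\Id{\mathrm{Id}}
\newcommand\ii{\mathrm{i}}
\newcommand\one{\mathbf{1}}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\THO{T_{\scriptscriptstyle\mathrm{[HO]}}}
\newcommand\Tav{T_{\mathrm{av}}}
\newcommand\nmin{n^*}
\newcommand\opC{\mathcal{C}}
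\newcommand\opO{\mathcal{O}}
\newcommand\opV{\mathcal{V}}
\newcommand\sa{\mathsf{a}}
\newcommand\sbb{\mathsf{b}}
\newcommand\scc{\mathsf{c}}
\newcommand\ens[1]{\left\{#1\right\}}
\newcommand\norm[1]{\left\|#1\right\|}

\title{How jumps of the internal coupling can change the minimal null control time of 1D linear hyperbolic balance laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the minimal null control time of 1D first-order linear strictly hyperbolic systems with one-sided boundary controls, when the speeds are $C^{r+1}$ and the $r$-th derivative of the internal coupling has bounded variation. We assume a rank condition of order $r$ at the uncontrolled end. For $r=0$ this condition is generic, whatever the boundary coupling. We prove that, after the usual removal of its diagonal, the internal coupling affects the minimal time only through its Taylor polynomial at that end and the jumps of its $r$-th derivative. We give a formula when the jumps are finitely many. Without jumps, the time is the one found by Hu and Olive for smooth coefficients. Jumps can only lower it, and never below an explicit bound made of averages of the transport times. In a $3\times 3$ example with one jump, the minimal time is, up to an affine map, Thomae's function of a ratio of transport times. Bounded variation cannot be replaced by H\"older continuity.
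\end{abstract}

\textbf{Keywords.} Hyperbolic systems; Minimal control time; Null controllability; Bounded variation

\vspace{0.2cm}
\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05

\tableofcontents

\section{Introduction}

\subsection{Problem description}

This article is about the time needed to bring to rest the following one-dimensional (1D) hyperbolic system, which is controlled at one end only:
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x), & (t,x)\in(0,T)\times(0,1),\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x).
\end{dcases}
\end{equation}
The state $y$ has $n=m+p$ components, with $m,p\geq1$. The first $m$ of them form $y_-$ and the last $p$ form $y_+$. The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is at least $C^1$ and satisfies
$$
\lambda_1(x)<\cdots<\lambda_m(x)<0<\lambda_{m+1}(x)<\cdots<\lambda_{m+p}(x),\quad\forall x\in[0,1].
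$$
We call $M=(m_{\alpha\beta})\in L^\infty(0,1)^{n\times n}$ the internal coupling matrix and $Q\in\R^{p\times m}$ the boundary coupling matrix. Each initial state $y^0\in L^2(0,1)^n$ and each control $u\in L^2(0,T)^m$ give a unique solution along the characteristics, which belongs to $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$ (see \cite[Theorem 2.2]{HO22}).

\begin{definition}
System \eqref{syst} is null controllable in time $T$ if every $y^0\in L^2(0,1)^n$ admits a control $u\in L^2(0,T)^m$ for which $y(T,\cdot)=0$. The infimum of such times is the minimal null control time, denoted by $\Tinf$.
\end{definition}

Throughout the paper we use the notation
$$
T_i=\int_0^1\frac{d\xi}{|\lambda_i(\xi)|}\quad(1\leq i\leq n),\qquad T_0=\max\ens{T_m,T_{m+1}},\qquad \nmin=\min\ens{m,p}.
$$
Thus $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_{m+p}$.

We also need the canonical form of a matrix \cite[Section 1.2]{HO22}. Multiplying a given matrix by an invertible lower triangular matrix on the left and by an invertible upper triangular matrix on the right, one can reach exactly one matrix of zeros and ones with at most one $1$ in each row and column. The positions of these ones are written $(r_k,c_k)$, with $r_1<r_2<\cdots$.

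\subsection{Literature}

We list the results that are closest to ours. A fuller account is given in the survey \cite{HO26b}.

\begin{itemize}
\item
The bound $\Tinf\leq T_m+T_{m+1}$ goes back to Russell \cite{Rus78}. Coron and Nguyen \cite{CN19,CN21} improved it for generic $Q$. The case $M=0$ was solved by Weck \cite{Wec82}. In the form given in \cite{HO22}, the answer is
\begin{equation}\label{weck}
M=0\quad\Longrightarrow\quad \Tinf=\max_k\ens{T_{m+r_k}+T_{c_k},\ T_0},
\end{equation}
with the indices $(r_k,c_k)$ of $Q$.

\item
Hu and Olive proved that \eqref{weck} stays true for all $M\in L^\infty$ when the first $\nmin$ rows of $Q$ are linearly independent \cite{HO21a,HO22}. For every $Q$, they found in \cite{HO22} the extreme values of $\Tinf$ with respect to $M$.

\item
Among the cases where $\Tinf$ does depend on $M$, it is known for $n=2$ \cite{HO21b} and for a class of constant coefficients with $m=1$ \cite{HO26a}. Hu, Olive and Xin \cite{HOX26} recently treated the case where $2\leq m\leq p$ and the leading $(m-1)\times(m-1)$ block of $Q$ is invertible, by reducing it to a problem with one control.

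\item
Our starting point is the method of Hu and Olive \cite{HO25}, which applies to all $m,p,Q$ for sufficiently smooth coefficients. By combining and differentiating rows, it attempts to replace $Q$ by a matrix $Q^*$ with $\nmin$ independent rows. When it succeeds, $\Tinf$ is equal to
\begin{equation}\label{def THO}
\THO=\max_{1\leq k\leq\nmin}\ens{T_{m+k}+T_{c_k},\ T_m},
\end{equation}
with the indices $c_k$ of $Q^*$.
\end{itemize}

The matrix $Q^*$ is computed from finitely many derivatives of the coefficients at the single point $x=0$. Yet the method asks for smoothness on the whole interval. This suggests the following question.

\begin{quote}
\emph{When the method succeeds, is the minimal time really decided at $x=0$, or can a singularity of $M$ located elsewhere change it?}
\end{quote}

We show that a singularity can change it. Among couplings of bounded variation, we identify the singularities that matter and we determine their effect.

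\subsection{Main results and comments}\label{sect main}

Let $r\geq0$ be an integer. We write $BV^r$ for the algebra of functions of $W^{r,\infty}(0,1)$ whose $r$-th derivative has bounded variation. Functions of bounded variation are taken right-continuous, at $x=0$ too, and $[f](z)=f(z)-f(z^-)$ is the jump of $f$ at $z\in(0,1)$. Our regularity assumption is
\begin{equation}\label{hyp reg}
\Lambda\in C^{r+1}([0,1])^{n\times n},\qquad M\in(BV^r)^{n\times n}.
\end{equation}
The reader may keep in mind the case $r=0$, which already contains all the phenomena described below.

We set
$$
\theta_\alpha(x)=\int_0^x\frac{d\xi}{\lambda_\alpha(\xi)},\qquad
\theta_{\alpha\beta}=\theta_\alpha-\theta_\beta,\qquad
\sigma_{\alpha\beta}=\theta_{\alpha\beta}',\qquad
B=\begin{pmatrix}\Id_m\\ Q\end{pmatrix}.
$$
The function $\sigma_{\alpha\beta}$ never vanishes if $\alpha\neq\beta$. For $\alpha>m$, it is positive exactly when $\beta$ belongs to
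$$I_\alpha=\ens{1,\ldots,m}\cup\ens{\alpha+1,\ldots,n}.$$
Removing the diagonal of $M$ in the usual way and dividing by the speeds, we obtain the matrix $A\in(BV^r)^{n\times n}$ with entries
$$
a_{\alpha\alpha}=0,\qquad a_{\alpha\beta}=\frac{d_\alpha m_{\alpha\beta}}{\lambda_\alpha d_\beta}\quad(\beta\neq\alpha),\qquad
d_\alpha(x)=\exp\left(-\int_0^x\frac{m_{\alpha\alpha}(\xi)}{\lambda_\alpha(\xi)}\,d\xi\right).
$$
For $\beta\neq\alpha$ we have $[a_{\alpha\beta}^{(r)}]=\frac{d_\alpha}{\lambda_\alpha d_\beta}[m_{\alpha\beta}^{(r)}]$.

\paragraph{The data at $x=0$.}
Define matrices $P_l=(p^l_{\alpha\beta})$ by $P_0=\Id_n$ and, for $0\leq l\leq r$,
\begin{equation}\label{def P}
p^{l+1}_{\alpha\beta}=\frac{(P_l'+P_lA)_{\alpha\beta}}{\sigma_{\alpha\beta}}\quad(\beta\neq\alpha),\qquad
p^{l+1}_{\alpha\alpha}(x)=-\int_0^x\sum_{\gamma\neq\alpha}p^{l+1}_{\alpha\gamma}(\xi)a_{\gamma\alpha}(\xi)\,d\xi.
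\end{equation}
By induction, the entries of $P_l$ are in $BV^{r+1-l}$ for $1\leq l\leq r+1$. Let $H_l\in\R^{\nmin\times m}$ consist of the rows $m+1,\ldots,m+\nmin$ of $P_l(0)B$. Then $H_0$ consists of the first $\nmin$ rows of $Q$. The matrices $H_1,\ldots,H_{r+1}$ depend only on $Q$ and on the derivatives of order at most $r$ of $\Lambda$ and $A$ at $x=0$.

\begin{definition}\label{def rank}
The rank condition of order $r$ holds if there is a lower triangular $\nmin\times\nmin$ polynomial matrix $L(s)=\sum_{l=0}^{r+1}L_ls^l$ such that the limit
$$
Q^*=\lim_{s\to+\infty}L(s)\sum_{l=0}^{r+1}H_ls^{-l}
$$
exists and has rank $\nmin$. We then fix such an $L$ and define $\THO$ by \eqref{def THO}.
\end{definition}

\begin{remark}
This is an algebraic form of the termination of the method of \cite{HO25}. Each step of that method either multiplies the series $\sum H_ls^{-l}$ on the left by a constant lower triangular matrix, or multiplies by $s$ a row without constant term. The product of these operations is a matrix $L(s)$ as above, for $r$ large enough. In linear systems theory such a matrix is called an interactor \cite{WF76}.
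\end{remark}

\begin{remark}
For every $\Lambda$ and $Q$, the rank condition of order $0$ holds when $M(0)$ lies outside a proper algebraic subset of $\R^{n\times n}$. Indeed, choose an invertible lower triangular $\tilde L$ such that the nonzero rows of $\tilde LH_0$ are independent. Multiply by $s$ the rows of $\tilde L$ that produce zero rows. Then $Q^*$ is $\tilde LH_0$ with its zero rows replaced by the corresponding rows of $\tilde LH_1$, and the linear map $M(0)\mapsto H_1$ is onto.
\end{remark}

\paragraph{The jumps.}
Let $B_\beta$ be the $\beta$-th row of $B$ and let $\delta_\tau$ be the Dirac mass at $\tau$. We gather the jumps in the $\nmin\times m$ matrix $J$ of finite atomic measures on $(0,+\infty)$ whose $j$-th row is
\begin{equation}\label{def J}
J_j=\sum_{z\in(0,1)}\ \sum_{\beta\in I_\alpha}\frac{[a^{(r)}_{\alpha\beta}](z)}{\sigma_{\alpha\beta}(z)^{r+1}}\,B_\beta\,\delta_{\theta_{\alpha\beta}(z)},\qquad\alpha=m+j.
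\end{equation}
For $\beta\leq m$, the delay $\theta_{\alpha\beta}(z)$ is the time needed to go from $z$ to $0$ with speed $\lambda_\beta$ and to come back with speed $\lambda_\alpha$. Each jump thus acts as a mirror. Under the rank condition, we define the \emph{echo measure}
\begin{equation}\label{def E}
E=Q^*\delta_0+L_{r+1}J.
\end{equation}

\begin{definition}\label{def adm}
An $\nmin\times m$ matrix $N$ of real, locally finite measures on $[0,+\infty)$ is admissible if $\rank N(\{0\})=\nmin$. For $T>T_0$ we then consider the operator
$$
\opC^N_T:X_T=\prod_{i=1}^mL^2(0,T-T_i)\longrightarrow Y=\prod_{j=1}^{\nmin}L^2(0,T_{m+j}),\qquad
(\opC^N_Tw)_j=(N*w)_j|_{(0,T_{m+j})},
$$
where $w$ is extended by zero. We denote by $\Tinf(N)$ the infimum of the $T>T_0$ such that $\opC^N_T$ is onto.
\end{definition}

\begin{definition}\label{def inv}
Assume that $E$ has finite support $S$ and let $T\geq T_0$. A function $\varphi:\R\to\R^{1\times\nmin}$, not necessarily measurable, is $T$-invisible if each $\varphi_j$ vanishes outside $[-T_{m+j},0)$ and the function $(\varphi*E)(t)=\sum_{\tau\in S}\varphi(t-\tau)E(\{\tau\})$ satisfies
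$$
(\varphi*E)_i(t)=0,\quad\forall t\in(T_i-T,0),\quad\forall i\in\ens{1,\ldots,m}.
$$
\end{definition}

Our first result describes the minimal time.

\begin{theorem}\label{thm main}
Assume \eqref{hyp reg} and the rank condition of order $r$.
\begin{enumerate}[(i)]
\item\label{it E}
We have $\Tinf=\Tinf(E)$. In particular, for given $\Lambda$ and $Q$, this time depends only on $A(0),\ldots,A^{(r)}(0)$ and on the positions and sizes of the jumps of $A^{(r)}$.
\item\label{it cont}
If $M^{(r)}$ is continuous, then $\Tinf=\THO$.
\item\label{it finite}
If $M^{(r)}$ has finitely many jumps, then
$$
\Tinf=\sup\Big(\ens{T_0}\cup\ens{T\geq T_0\ \middle|\ \text{some nonzero $T$-invisible function has finite support}}\Big).
$$
\end{enumerate}
\end{theorem}

Formula \ref{it finite} comes with an explicit error bound (Proposition \ref{prop finite}). It gives $\Tinf$ to any prescribed accuracy from the ranks of finitely many matrices, even when the delays are incommensurable.

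Our second result says how far the jumps can move the minimal time. Let
$$
\Tav=\max_{1\leq k\leq\nmin}\ens{\frac{1}{m-k+1}\left(\sum_{i=k}^mT_i+\sum_{j=k}^{\nmin}T_{m+j}\right),\ T_0}.
$$

\begin{theorem}\label{thm bounds}
Assume \eqref{hyp reg} and the rank condition of order $r$.
\begin{enumerate}[(i)]
\item\label{it bounds}
We have $\Tav\leq\Tinf\leq\THO$.
\item\label{it sharp}
Assume moreover that $r=0$, $Q=0$, $\rank H_1=\nmin$ and $M$ is continuous. For every $T>\Tav$ there is a matrix $\Delta$ of step functions, vanishing near $x=0$, such that the system with internal coupling $M+\varsigma\Delta$ satisfies $\Tinf\leq T$ for all but finitely many $\varsigma\in\R$.
\end{enumerate}
\end{theorem}

In the setting of \ref{it sharp}, the lower bound is therefore approached by arbitrarily small perturbations that leave $M$ unchanged near $x=0$. Two examples complete the picture.

\begin{itemize}
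\item
One jump can make the minimal time depend on the arithmetic of the speeds. For $\vartheta\in(1,5/4]$, take
$$
\Lambda=\diag\left(-1,-\frac{1}{2\vartheta-1},1\right),\qquad
M=\one_{[0,1/8)}\begin{pmatrix}0&0&0\\0&0&0\\1&1&0\end{pmatrix},\qquad Q=0.
$$
Every $C^1$ coupling with the same value at $x=0$ has minimal time $2$. For this $M$, Proposition \ref{prop thomae} gives
$$
\Tinf=\begin{dcases}\frac74+\frac1{4q}&\text{if $\vartheta$ is rational with reduced denominator $q$,}\\ \frac74&\text{if $\vartheta$ is irrational.}\end{dcases}
$$

\item
Outside bounded variation, both Theorem \ref{thm main}\ref{it cont} and the bound $\Tinf\leq\THO$ fail for $r=0$. Proposition \ref{prop holder} gives a coupling that is constant near $x=0$ and H\"older continuous of every order less than $1$, for which $\Tinf>\THO$.
\end{itemize}

We do not address null controllability at $T=\Tinf$, nor the systems for which the rank condition fails.

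\begin{remark}
Arithmetic effects are known for the controllability of difference equations with several delays \cite{CMS20}. They are also known for difference operators on an interval, through the factorization of almost periodic matrices \cite{BKS02}. To our knowledge, it had not been noticed that a zero-order coupling in \eqref{syst} can produce them. Note also that lower-order terms are usually removed by the compactness-uniqueness method \cite{DO18,HO21a}. This is not enough for Theorem \ref{thm main}, because convolution with a singular measure without atoms need not be compact. Lemma \ref{lem absorb} takes its place.
\end{remark}

\paragraph{Organization of the paper.}
Section \ref{sect prelim} turns the control problem into a convolution equation. In Section \ref{sect conv} we study the time $\Tinf(N)$ of an admissible measure. In Section \ref{sect kernel} we follow the jumps of $A^{(r)}$ through the backstepping kernel. Section \ref{sect app} assembles the proofs of the two theorems and treats the examples.

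\section{Preliminary results}\label{sect prelim}

\subsection{Reduction by the backstepping method}

The kernel equations, for an $n\times n$ matrix $K$ on the triangle $0<\xi<x<1$, are
\begin{equation}\label{kern}
\begin{dcases}
\Lambda(x)\partial_xK(x,\xi)+\partial_\xi\big(K(x,\xi)\Lambda(\xi)\big)+K(x,\xi)\Lambda(\xi)A(\xi)=0,\\
\Lambda(x)K(x,x)-K(x,x)\Lambda(x)=\Lambda(x)A(x).
\end{dcases}
\end{equation}
They do not couple the rows of $K$. The next statement combines the backstepping results of \cite{HDMVK16,HVDMK19} with \cite[Section 3, Theorems 1.11 and 7.1]{HO22}; see also \cite[Sections 2.1 and 2.4]{HOX26}.

\begin{theorem}\label{thm back}
Let $M\in L^\infty(0,1)^{n\times n}$. Then $\Tinf\geq T_0$, and \eqref{kern} has bounded solutions along the characteristics. Let $K$ be any of them and let $G_{+-}(x)$ consist of the last $p$ rows of $-K(x,0)\Lambda(0)B$. Then $\Tinf$ is also the minimal null control time of the system
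\begin{equation}\label{syst G}
\partial_ty(t,x)+\Lambda(x)\partial_xy(t,x)=\begin{pmatrix}0\\G_{+-}(x)\end{pmatrix}y_-(t,0),
\end{equation}
with the boundary and initial conditions of \eqref{syst}.
\end{theorem}

For a row index $\alpha>m$, we use the unknown
$$
\kappa^\alpha(\xi,\tau)=-K_\alpha(x,\xi)\Lambda(\xi),\qquad\tau=\theta_\alpha(x)-\theta_\alpha(\xi).
$$
The equations for the row $K_\alpha$ become
\begin{equation}\label{kappa}
\begin{dcases}
\partial_\xi\kappa^\alpha_\beta-\sigma_{\alpha\beta}(\xi)\partial_\tau\kappa^\alpha_\beta+(\kappa^\alpha A(\xi))_\beta=0&(1\leq\beta\leq n),\\
\kappa^\alpha_\beta(\xi,0)=\frac{a_{\alpha\beta}(\xi)}{\sigma_{\alpha\beta}(\xi)}&(\beta\neq\alpha).
\end{dcases}
\end{equation}
Suppose that, for each $\alpha>m$, we have a locally bounded solution of \eqref{kappa} on $[0,1]\times[0,+\infty)$. By restriction we get the last $p$ rows of a solution $K$, and we take the first $m$ rows from any other solution. We then define the $p\times m$ matrix $h$ of measures on $[0,+\infty)$ with rows
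\begin{equation}\label{def h}
h_j=Q_j\delta_0+g_j(\tau)\,d\tau,\qquad g_j(\tau)=\kappa^{m+j}(0,\tau)B.
\end{equation}
The $j$-th row of $G_{+-}(x)$ is $g_j(\theta_{m+j}(x))$.

\subsection{Null controllability as a convolution equation}

\begin{lemma}\label{lem conv}
Let $T>T_0$. System \eqref{syst G} is null controllable in time $T$ if, and only if, each element of $L^2(0,T)^m$ differs by an element of $X_T$ from a function $w$ such that
\begin{equation}\label{conv eq}
h_j*w=0\ \text{ in }(0,T_{m+j}),\quad 1\leq j\leq p.
\end{equation}
\end{lemma}

\begin{proof}
Set $w(t)=y_-(T-t,0)$ for $t\in(0,T)$, and let $i\leq m$. On $(T-T_i,T)$, the function $w_i$ is a reparametrization of $y^0_i$. It is therefore imposed, and it can be any $L^2$ function. On $(0,T-T_i)$ we have $w_i(t)=u_i(T-T_i-t)$, which we can choose freely. The condition $y_i(T,\cdot)=0$ means that $u_i=0$ in $(T-T_i,T)$, and this does not constrain $w$. Finally, integration along the characteristics gives $y_{m+j}(T,x)=(h_j*w)(\theta_{m+j}(x))$.
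\end{proof}

The operator $\opC^N_T$ only involves the restriction of $N$ to $[0,T_{m+1}]$, so we may always assume that an admissible measure is finite. Such a measure has a right inverse: there is an $m\times\nmin$ matrix $R$ of locally finite measures on $[0,+\infty)$ with
\begin{equation}\label{right inv}
N*R=\Id_{\nmin}\delta_0.
\end{equation}
To see this, choose a matrix $R_0$ with $N(\{0\})R_0=\Id_{\nmin}$ and write $NR_0=\Id_{\nmin}\delta_0-N'$. Since $N'(\{0\})=0$, we have $\int e^{-s\tau}\,d|N'|(\tau)\to0$ as $s\to+\infty$. Hence the series $R=R_0\sum_{k\geq0}(N')^{*k}$ converges in a weighted total variation norm. When $\nmin=m$, $R$ is also a left inverse.

The next lemma performs all the row operations of \cite{HO25} at once. We denote by $\partial$ the derivative of distributions on $\R$ and by $h_{1:\nmin}$ the first $\nmin$ rows of $h$.

\begin{lemma}\label{lem L}
Let $L$ be a lower triangular $\nmin\times\nmin$ polynomial matrix with $\det L\not\equiv0$. If $N=L(\partial)h_{1:\nmin}$ is an admissible measure, then $\Tinf=\Tinf(N)$.
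\end{lemma}

\begin{proof}
Let $T>T_0$. We claim that \eqref{conv eq} is equivalent to
\begin{equation}\label{conv N}
N_j*w=0\ \text{ in }(0,T_{m+j}),\quad1\leq j\leq\nmin.
\end{equation}
All these convolutions are functions that vanish on $(-\infty,0)$, so we may replace the intervals by $(-\infty,T_{m+j})$. We have
$$N_j*w=\sum_{k\leq j}L_{jk}(\partial)(h_k*w),$$
and $T_{m+k}\geq T_{m+j}$ for $k\leq j$. Thus \eqref{conv eq} implies \eqref{conv N}.

Conversely, assume \eqref{conv N}. By induction on $j\leq\nmin$, we get $L_{jj}(\partial)(h_j*w)=0$ in $(-\infty,T_{m+j})$. The polynomial $L_{jj}$ is not zero and $h_j*w$ vanishes on $(-\infty,0)$, so $h_j*w=0$ in $(-\infty,T_{m+j})$. If $p>m$, the left inverse of $N$ shows in addition that $w=0$ in $(0,T_{2m})$, which gives \eqref{conv eq} for $j>m$. The claim is proved.

By Lemma \ref{lem conv}, system \eqref{syst G} is therefore null controllable in time $T$ exactly when $X_T$ and $L^2(0,T)^m$ have the same image in $Y$ under $w\mapsto N*w$. By \eqref{right inv}, the second image is all of $Y$. We conclude with Theorem \ref{thm back}.
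\end{proof}

Apply this lemma, with $L=\Id$, to the system with speeds $\lambda_1,\ldots,\lambda_{m+\nmin}$, boundary coupling $Q^*$ and no internal coupling. Together with \eqref{weck}, this gives
\begin{equation}\label{no atoms}
\Tinf(Q^*\delta_0)=\THO.
\end{equation}

\section{The minimal time of an admissible measure}\label{sect conv}

In this section $\norm{\cdot}$ is the $L^2(\R)$ norm and $\one_-$ is the indicator function of $(-\infty,0)$. We denote by $Y^-$ the space of rows $\varphi\in L^2(\R)^{1\times\nmin}$ such that each $\varphi_j$ vanishes outside $[-T_{m+j},0)$. For a row $f$ with $m$ components, we put $(\opO_Tf)_i=\one_{(T_i-T,0)}f_i$.

For $\varphi\in Y^-$ and $w\in X_T$ we have
$$\int\varphi(-t)(N*w)(t)\,dt=\int(\varphi*N)(-t)w(t)\,dt.$$
Hence $\opC^N_T$ is onto if, and only if, there is $C>0$ such that
\begin{equation}\label{obs}
\norm{\varphi}\leq C\norm{\opO_T(\varphi*N)},\quad\forall\varphi\in Y^-.
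\end{equation}
Since $N$ is real, we may use real or complex $\varphi$ in \eqref{obs}.

We will often use causality: the values of $\varphi*N$ on a half-line $(-\infty,t)$ depend only on the values of $\varphi$ on that half-line. For instance, \eqref{right inv} gives, for every admissible $N$,
\begin{equation}\label{causal}
\varphi=\big(\one_-(\varphi*N)\big)*R\ \text{ in }(-\infty,0),\qquad\norm{\varphi}\leq C\norm{\one_-(\varphi*N)},\quad\forall\varphi\in Y^-.
\end{equation}

\subsection{Only the atoms matter}

\begin{proposition}\label{prop atoms}
If two admissible measures $N^1,N^2$ differ by a measure without atoms, then $\Tinf(N^1)=\Tinf(N^2)$.
\end{proposition}

The Fourier transform of a measure without atoms need not tend to zero. It is, however, small outside a set of density zero, and an arbitrarily short extra time is enough to filter this set out. The next lemma makes this precise. Its ingredients are classical: Wiener's lemma, and the products of biorthogonal functions used for nonharmonic Fourier series (see e.g.\ \cite{KL05}).

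\begin{lemma}\label{lem absorb}
Let $\ell,\epsilon,C_0>0$ and let $\nu$ be an $m\times m$ matrix of finite measures on $[0,\ell]$ without atoms. There is $C>0$ with the following property. If $e,f\in L^2(-\ell,0)^{1\times m}$ satisfy
\begin{equation}\label{hyp absorb}
\norm{\eta*f}\leq C_0\big(\norm{\eta*e}+\norm{\eta*f*\nu}\big),\quad\forall\eta\in L^2(0,\epsilon;\C),
\end{equation}
then $\norm{f}\leq C\norm{e}$.
\end{lemma}

\begin{proof}
After rescaling time, we may assume that $2\ell+\epsilon<2\pi$. Let $\hat F(\xi)=\int e^{-\ii\xi t}F(t)\,dt$. If $F\in L^2$ is supported in $[-\ell,\ell+\epsilon]$, then
\begin{equation}\label{parseval}
2\pi\norm{F}^2=\sum_{k\in\Z}|\hat F(k)|^2=\sum_{\omega\in\Z+\frac12}|\hat F(\omega)|^2.
\end{equation}

\textbf{Step 1: the bad frequencies are sparse.}
Let $Z$ be the set of $k\in\Z$ such that $|\hat\nu(k)|>1/(2C_0)$, for the Frobenius norm. For all integers $k_0$ and $W\geq1$,
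$$
\frac1W\sum_{k=k_0+1}^{k_0+W}|\hat\nu(k)|^2\leq\sum_{i,j}\iint\left|\frac1W\sum_{k=1}^We^{\ii k(t-t')}\right|d|\nu_{ij}|(t)\,d|\nu_{ij}|(t').
$$
The right-hand side does not depend on $k_0$. It tends to $0$ as $W\to+\infty$ by dominated convergence, because $|t-t'|<2\pi$ and the diagonal $t=t'$ has measure zero. We can thus fix integers $W,q\geq1$ such that $5\pi q/W<\epsilon/2$ and any $W$ consecutive integers contain at most $q$ elements of $Z$. Taking every $q$-th element, we split $Z$ into sets $Z_1,\ldots,Z_q$, each with gaps at least $W$.

\textbf{Step 2: construction of the filters.}
Let $\omega\in\Z+\frac12$. The set $Z^\omega=\ens{k\in Z\mid|k-\omega|<W/2}$ has at most $q$ elements, and each set $(Z_l\setminus Z^\omega)\cup\ens{\omega}$ has gaps at least $W/2$.

Ingham's inequality \cite{Ing36} states that, if real numbers $\omega_k$ have gaps at least $\gamma$ and $I$ is an interval with $|I|>2\pi/\gamma$, then $\int_I|\sum x_ke^{\ii\omega_kt}|^2dt\geq c\sum|x_k|^2$, where $c>0$ depends only on $\gamma$ and $|I|$. Each exponential is then at distance at least $\sqrt c$ from the span of the others. Hence there are $\eta_l\in L^2(0,5\pi/W)$, bounded independently of $\omega$, such that $\hat\eta_l(\omega)=1$ and $\hat\eta_l=0$ on $Z_l\setminus Z^\omega$.

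Fix $\chi\in C^\infty_c(0,\epsilon/2)$ with $\int\chi=1$ and define $\eta^\omega$ by
$$
\widehat{\eta^\omega}(\xi)=\hat\chi(\xi-\omega)\prod_{k\in Z^\omega}\frac{\xi-k}{\omega-k}\ \prod_{l=1}^q\hat\eta_l(\xi).
$$
This is a smooth function supported in $[0,\epsilon]$. Since $|\omega-k|\geq1/2$, each factor of the first product has modulus at most $1+2|\xi-\omega|$. As $\hat\chi$ decays rapidly, we obtain
$$
\widehat{\eta^\omega}(\omega)=1,\qquad\widehat{\eta^\omega}=0\text{ on }Z,\qquad|\widehat{\eta^\omega}(\xi)|\leq\frac{C_1}{1+|\xi-\omega|}\quad(\xi\in\R),
$$
with $C_1$ independent of $\omega$.

\textbf{Step 3: absorption.}
By \eqref{parseval} and the definition of $Z$, we have $\norm{\eta^\omega*f*\nu}\leq\norm{\eta^\omega*f}/(2C_0)$. Then \eqref{hyp absorb} gives $\norm{\eta^\omega*f}\leq2C_0\norm{\eta^\omega*e}$, and therefore
$$
|\hat f(\omega)|^2\leq2\pi\norm{\eta^\omega*f}^2\leq4C_0^2C_1^2\sum_{k\in\Z}\frac{|\hat e(k)|^2}{(1+|k-\omega|)^2}.
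$$
Summing over $\omega\in\Z+\frac12$ and using \eqref{parseval} again, we get the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop atoms}]
Assume that $N^1$ satisfies \eqref{obs} at some time $T>T_0$, and let $\epsilon>0$. By symmetry, it is enough to show that $N^2$ satisfies \eqref{obs} at time $T+\epsilon$. For $\varphi\in Y^-$, write
$$
\one_-(\varphi*N^2)=e+f,\qquad e=\opO_{T+\epsilon}(\varphi*N^2).
$$
Both $e$ and $f$ are supported in $[-T_{m+1},0]$, and $f_i$ vanishes to the right of $T_i-T-\epsilon$. By \eqref{causal}, we only have to prove that $\norm f\leq C\norm e$.

Let $R$ be a right inverse of $N^2$ and let $\nu$ be the restriction of $R*(N^1-N^2)$ to $[0,T_{m+1}]$. This measure has no atoms. For $\eta\in L^2(0,\epsilon;\C)$, the function $\varphi^\eta=\one_-(\eta*\varphi)$ belongs to $Y^-$. By causality we have, in $(-\infty,0)$,
$$
\varphi^\eta*N^2=\eta*(e+f),\qquad\varphi^\eta*N^1=\eta*(e+f)+\eta*(e+f)*\nu.
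$$
The function $\eta*f_i$ vanishes to the right of $T_i-T<0$. The first identity thus gives
$$\norm{\eta*f}\leq\norm{\eta*e}+C\norm{\varphi^\eta}.$$
For the same reason $\opO_T(\eta*f)=0$, so the second identity and \eqref{obs} for $N^1$ give
$$\norm{\varphi^\eta}\leq C\big(\norm{\eta*e}+\norm{\eta*f*\nu}\big).$$
Hence \eqref{hyp absorb} holds with $C_0$ independent of $\varphi$ and $\eta$. Lemma \ref{lem absorb} ends the proof.
\end{proof}

\subsection{Measures with finitely many atoms}

Let $E$ be any admissible measure with finite support $S$, and note that $0\in S$. For a finite nonempty set $F\subset\R$, we put $\partial F=(F+S-S)\setminus F$. We denote by $T_F$ the supremum of $T_0$ and of the times $T\geq T_0$ for which some nonzero $T$-invisible function is supported in a translate $t+F$.

The existence of such a function is a rank condition on a finite matrix. This matrix only changes across finitely many lines of the $(t,T)$ plane, so $T_F$ is found by computing finitely many ranks.

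\begin{proposition}\label{prop finite}
For every finite nonempty $F\subset\R$,
$$
T_F\leq\Tinf(E)\leq T_F+\epsilon_F,\qquad\text{where }\ \epsilon_F=\frac{\#\partial F}{\#F}\sum_{j=1}^{\nmin}T_{m+j}.
$$
Consequently, $\Tinf(E)=\sup_FT_F$.
\end{proposition}

Step 4 below is a dimension count on F\o lner sets, an idea that comes from the study of group rings and linear cellular automata \cite{Ele03,CSC06}.

\begin{proof}
The group $\Gamma$ generated by $S$ is isomorphic to some $\Z^d$. If $F$ is a cube of side $k$ in $\Gamma$, then $\epsilon_F=O(1/k)$. The last assertion thus follows from the two inequalities.

\textbf{Step 1: the lower bound.}
Let $\varphi\neq0$ be $T$-invisible with finite support, where $T>T_0$. For small $\epsilon>0$, the function $\tilde\varphi=\sum_t\varphi(t)\one_{(t,t+\epsilon)}$ is a nonzero element of $Y^-$, and $\opO_{T-\epsilon}(\tilde\varphi*E)=0$. Hence $\opC^E_{T-\epsilon}$ is not onto. Since the range of $\opC^E_T$ increases with $T$, we get $\Tinf(E)\geq T$.

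For the upper bound, we fix $T\in(T_0,\Tinf(E))$ and we show that $T\leq T_F+\epsilon_F$. We may assume that $T-T_0>\epsilon_F$.

\textbf{Step 2: there is a $T$-invisible function that does not vanish identically on $(-\infty,T_m-T]$.}
Since \eqref{obs} fails, there are real $\varphi^k\in Y^-$ with $\norm{\varphi^k}=1$ such that $e^k=\opO_T(\varphi^k*E)$ satisfies $\norm{e^k}\leq1/k$. We choose Borel representatives of $\varphi^k$ that satisfy the support conditions everywhere, and we define $e^k$ pointwise from them. Let $I=[-T_{m+1},T_m-T]$. By \eqref{causal} and causality,
$$1\leq C\big(\norm{e^k}+\norm{\varphi^k}_{L^2(I)}\big).$$
Thus $\norm{\varphi^k}_{L^2(I)}\geq c>0$ for large $k$. Choose weights $\varrho_\gamma>0$ with $\sum_{\gamma\in\Gamma}\varrho_\gamma=1$, and set
$$
\Phi_k(t)=\sum_{\gamma\in\Gamma}\varrho_\gamma\left(|\varphi^k(t+\gamma)|^2+k^2|e^k(t+\gamma)|^2\right).
$$
As $\int\Phi_k\leq2$, there is $t_k\in I$ such that $\Phi_k(t_k)<3c^{-2}|\varphi^k(t_k)|^2$. Along a diagonal subsequence, $t_k\to t_*\in I$ and, for every $\gamma\in\Gamma$,
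$$
\frac{\varphi^k(t_k+\gamma)}{|\varphi^k(t_k)|}\ \text{ has a limit }\psi(t_*+\gamma),\qquad\frac{e^k(t_k+\gamma)}{|\varphi^k(t_k)|}\to0.
$$
Extend $\psi$ by zero outside $t_*+\Gamma$. The intervals $(-\infty,-T_{m+j})$ and $(T_i-T,0)$ are open, so $\psi_j$ vanishes on the former and $(\psi*E)_i$ vanishes on the latter. By causality, $\varphi=\one_-\psi$ is $T$-invisible, and $|\varphi(t_*)|=1$.

\textbf{Step 3: its translates are independent.}
Let $t_0=\inf\ens{t\mid\varphi(t)\neq0}$ and fix $\epsilon\in(\epsilon_F,T-T_0)$. Since $t_0\leq T_m-T$, we have $t_0+\epsilon<0$. For every real $\gamma\in[0,\epsilon]$, the function $\varphi^\gamma=\one_-\,\varphi(\cdot-\gamma)$ is $(T-\epsilon)$-invisible.

Let $x_1<\cdots<x_k$ be any points of $(t_0,t_0+\epsilon)$. Pick $t'\in[t_0,x_1]$ such that $\varphi(t')\neq0$ and $t'-t_0$ is smaller than all the gaps $x_{l+1}-x_l$. Then $\varphi^{x_l-t'}$ is nonzero at $x_l$ and zero at $x_1,\ldots,x_{l-1}$. We have thus found $k$ functions that are $(T-\epsilon)$-invisible and whose restrictions to $\ens{x_1,\ldots,x_k}$ are linearly independent.

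\textbf{Step 4: cutting off.}
For $t\in\R$, let
$$
k(t)=\#\big((t+F)\cap(t_0,t_0+\epsilon)\big),\qquad k'(t)=\sum_{j=1}^{\nmin}\#\big((t+\partial F)\cap[-T_{m+j},0)\big).
$$
We have $\int k=\epsilon\,\#F>\epsilon_F\,\#F=\int k'$, so $k(t)>k'(t)$ for some $t$. For an invisible function, vanishing on $t+\partial F$ amounts to $k'(t)$ scalar linear conditions. By Step 3, there is therefore a $(T-\epsilon)$-invisible function $\phi$ that vanishes on $t+\partial F$ but not identically on $t+F$.

The function $\tilde\phi=\one_{t+F}\,\phi$ is still $(T-\epsilon)$-invisible. Indeed, let $x\in\R$. If $x-S$ does not meet $t+F$, then $(\tilde\phi*E)(x)=0$. Otherwise $x-S\subset t+(F\cup\partial F)$. On this set $\tilde\phi=\phi$, so $(\tilde\phi*E)(x)=(\phi*E)(x)$. Hence $T_F\geq T-\epsilon$, and we let $\epsilon$ decrease to $\epsilon_F$.
\end{proof}

\subsection{Upper and lower bounds}

\begin{proposition}\label{prop bounds}
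Let $E$ be a finite, purely atomic, admissible measure with $E(\{0\})=Q^*$. Then $\Tav\leq\Tinf(E)\leq\Tinf(Q^*\delta_0)$.
\end{proposition}

\begin{proof}
Surjective operators form an open set. Hence the surjectivity of $\opC^N_T$ is stable under perturbations of $N$ that are small in total variation.

\begin{itemize}
\item
We first prove the upper bound. Let $E^s=e^{-s\tau}E$. Multiplication by $e^{-st}$ is an automorphism of $X_T$ and of $Y$, and it intertwines $\opC^E_T$ with $\opC^{E^s}_T$. As $s\to+\infty$, we have $E^s\to Q^*\delta_0$ in total variation. Thus $\opC^E_T$ is onto whenever $\opC^{Q^*\delta_0}_T$ is.

\item
We now prove the lower bound. Let $T>\Tinf(E)$ and $1\leq k\leq\nmin$. By stability, we can replace $E$ by a finite sum of its atoms, including the one at $0$, and keep $T>\Tinf(E)$. By Proposition \ref{prop finite}, the only $T$-invisible function with finite support is then zero.

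Consider the convolution ring of finitely supported measures on $[0,+\infty)$, modulo those supported in $[T_{m+1},+\infty)$. An element with nonzero mass at $0$ is invertible, by a finite geometric series. Each nonzero element is therefore the product of some $\delta_\tau$ and a unit, so that, of any two elements, one divides the other. We can thus perform Gaussian elimination on the first $k-1$ columns $E^1,\ldots,E^{k-1}$ of $E$. It produces columns $\tilde E^1,\ldots,\tilde E^{k-1}$ that generate the same module and such that the first $i-1$ entries of $\tilde E^i$ are zero.

Let $\varphi$ be such that each $\varphi_j$ vanishes outside $[-T_{m+j},0)$. Then $\varphi*\tilde E^i$ vanishes to the left of $-T_{m+i}$. If all the $\varphi*\tilde E^i$ vanish on $(-\infty,0)$, then so do $\varphi*E^1,\ldots,\varphi*E^{k-1}$. Hence $\varphi$ is $T$-invisible as soon as
$$
\varphi*\tilde E^i=0\ \text{ on }[-T_{m+i},0)\quad(i<k),\qquad\varphi*E^i=0\ \text{ on }(T_i-T,0)\quad(i\geq k).
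$$
Let $\tilde S$ be a finite set that contains the supports of $E$ and of the $\tilde E^i$. If $\varphi$ is supported in a finite set $t+F$, these equations only need to be checked on $t+F+\tilde S$. They force $\varphi=0$, so there are at least as many equations as unknowns. Integrating this inequality over $t\in\R$, we find
$$
\#F\sum_{j=1}^{\nmin}T_{m+j}\leq\#(F+\tilde S)\left(\sum_{i=1}^{k-1}T_{m+i}+\sum_{i=k}^m(T-T_i)\right).
$$
For large cubes $F$ in the group generated by $\tilde S$, the ratio $\#(F+\tilde S)/\#F$ tends to $1$. Therefore $\sum_{j=k}^{\nmin}T_{m+j}\leq\sum_{i=k}^m(T-T_i)$. This holds for every $k$, and $T>T_0$, so $T\geq\Tav$.\qedhere
\end{itemize}
\end{proof}

\section{The jumps of the kernel}\label{sect kernel}

We now relate the measure $h$ to the coefficients of \eqref{syst}. We denote by $\partial^{-1}$ the convolution with $\one_{[0,+\infty)}$ in the variable $\tau$.

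\begin{theorem}\label{thm kernel}
Assume \eqref{hyp reg}. Equations \eqref{kappa} have locally bounded solutions on $[0,1]\times[0,+\infty)$ for which the measure \eqref{def h} satisfies
$$
h_{1:\nmin}=\sum_{l=0}^{r+1}H_l\,\partial^{-l}\delta_0+\partial^{-r-1}(J+\nu),
$$
where $J$ is given by \eqref{def J} and $\nu$ is a locally finite measure on $[0,+\infty)$ without atoms.
\end{theorem}

\begin{proof}
We fix $\alpha>m$. The characteristics of the $\beta$-th equation of \eqref{kappa} are the curves on which $\tau+\theta_{\alpha\beta}(\xi)$ is constant. We parametrize them by $\xi$.

\textbf{Step 1: the polynomial part.}
Define the row $\Pi$ by
$$\Pi_\beta(\xi,\tau)=\sum_{l=0}^rp^{l+1}_{\alpha\beta}(\xi)\frac{\tau^l}{l!}.$$
It satisfies the condition at $\tau=0$ in \eqref{kappa}. By \eqref{def P} and since $a_{\alpha\alpha}=0$, the identity $\sigma_{\alpha\beta}p^{l+1}_{\alpha\beta}=(P_l'+P_lA)_{\alpha\beta}$ holds for $0\leq l\leq r$ and all $\beta$, including $\beta=\alpha$. Therefore, along the characteristics of the $\beta$-th equation and in the sense of measures,
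\begin{equation}\label{eq Pi}
d\Pi_\beta+(\Pi A)_\beta\,d\xi=\frac{\tau^r}{r!}\,\mu_\beta,\qquad\text{where }\ \mu_\beta=dp^{r+1}_{\alpha\beta}+(P_{r+1}A)_{\alpha\beta}\,d\xi.
\end{equation}
Each $\mu_\beta$ is a finite measure on $(0,1)$, and $\mu_\alpha=0$.

For $1\leq l\leq r$, the entries of $P_lA$ are in $BV^{r+1-l}$, so their derivatives of order $r-l$ are continuous. For $\beta\neq\alpha$, \eqref{def P} thus gives
$$\big[(p^{l+1}_{\alpha\beta})^{(r-l)}\big]=\frac{\big[(p^l_{\alpha\beta})^{(r+1-l)}\big]}{\sigma_{\alpha\beta}}.$$
Since $p^1_{\alpha\beta}=a_{\alpha\beta}/\sigma_{\alpha\beta}$, we obtain
\begin{equation}\label{atoms mu}
\mu_\beta(\{z\})=\frac{[a^{(r)}_{\alpha\beta}](z)}{\sigma_{\alpha\beta}(z)^{r+1}}\qquad(\beta\neq\alpha).
\end{equation}

\textbf{Step 2: the remainder.}
Let $z_\beta=1$ if $\beta\in I_\alpha$, and $z_\beta=0$ otherwise. The symbol $\int_\xi^{z_\beta}$ stands for $\int_{(\xi,1)}$ in the first case and for $-\int_{(0,\xi]}$ in the second. In both cases the delay
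$$\ell_\beta(\xi,z)=\theta_{\alpha\beta}(z)-\theta_{\alpha\beta}(\xi)$$
is nonnegative on the domain of integration. If $\beta\neq\alpha$, it is at least $c|z-\xi|$ for some $c>0$. We solve the equation $b=b^0+\opV b$, where
\begin{align*}
b^0_\beta(\xi,\tau)&=\int_\xi^{z_\beta}\one_{[0,+\infty)}\big(\tau-\ell_\beta(\xi,z)\big)\,d\mu_\beta(z),\\
(\opV b)_\beta(\xi,\tau)&=\int_\xi^{z_\beta}\sum_{\gamma\neq\beta}b_\gamma\big(z,\tau-\ell_\beta(\xi,z)\big)a_{\gamma\beta}(z)\,dz.
\end{align*}
We work in the Banach space of Borel functions $b:[0,1]\times\R\to\R^{1\times n}$ that vanish for $\tau<0$, are right-continuous and locally of bounded variation in $\tau$, and have finite norm
$$
\max_\beta\norm{b_\beta}_s,\qquad\norm{b_\beta}_s=\sup_{\xi\in[0,1]}\int e^{-s\tau}\,d|\partial_\tau b_\beta(\xi,\cdot)|(\tau).
$$
Here $s\geq1$ is a parameter. This space contains $b^0$. With $C$ independent of $s$, we have
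$$
\norm{(\opV b)_\beta}_s\leq\frac Cs\max_\gamma\norm{b_\gamma}_s\quad(\beta\neq\alpha),\qquad
\norm{(\opV b)_\alpha}_s\leq C\max_{\gamma\neq\alpha}\norm{b_\gamma}_s.
$$
Hence $\opV^2$ has norm $O(1/s)$, and $b=\sum_{k\geq0}\opV^kb^0$ converges for large $s$.

Set $\rho=\partial^{-r}b$. Since $\partial^{-1}$ commutes with $\opV$, we have $\rho=\partial^{-r}b^0+\opV\rho$. For fixed $z$, the quantity $\tau-\ell_\beta(\xi,z)$ is constant along each characteristic of the $\beta$-th equation. On these curves, for $\tau>0$, we thus have
$$
d\rho_\beta+(\rho A)_\beta\,d\xi=-\frac{\tau^r}{r!}\,\mu_\beta.
$$
Moreover, for $\beta\neq\alpha$, the integral equation gives $\rho_\beta(\xi,0)=0$ for all but countably many $\xi$. In view of \eqref{eq Pi}, the row $\kappa^\alpha=\Pi+\rho$ is a locally bounded solution of \eqref{kappa} along the characteristics.

\textbf{Step 3: $b-b^0$ is continuous in $\tau$.}
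Fix $\xi$, $\tau$ and $\gamma\neq\beta$. The function $b^0_\gamma(z,\cdot)$ is continuous at the point $\tau-\ell_\beta(\xi,z)$, unless this point is equal to $\ell_\gamma(z,z')$ for some atom $z'$ of $\mu_\gamma$. This equality reads
$$
\theta_{\beta\gamma}(z)=\theta_{\alpha\gamma}(z')-\theta_{\alpha\beta}(\xi)-\tau.
$$
As $\theta_{\beta\gamma}$ is strictly monotone, it holds for at most countably many $z$. By dominated convergence, $\opV b^0$ is continuous in $\tau$. Continuity in $\tau$ is preserved by $\opV$ and by limits in norm, so it also holds for $b-b^0=\sum_{k\geq1}\opV^kb^0$.

\textbf{Step 4: the trace at $\xi=0$.}
By Step 3, the measures $\partial b(0,\cdot)$ and $\partial b^0(0,\cdot)$ have the same atoms. If $\beta\notin I_\alpha$, then $b^0_\beta(0,\cdot)=0$. If $\beta\in I_\alpha$, then $\partial b^0_\beta(0,\cdot)$ is the image of $\mu_\beta$ by the injective map $\theta_{\alpha\beta}$. For $\alpha=m+j$ with $j\leq\nmin$, it follows from \eqref{atoms mu} that the atomic part of $\partial b(0,\cdot)B$ is $J_j$. Finally,
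$$
g_j(\tau)=\Pi(0,\tau)B+\partial^{-r-1}\big(\partial b(0,\cdot)B\big)(\tau),
$$
and $\Pi(0,\tau)B$ is the $j$-th row of $\sum_{l=0}^rH_{l+1}\tau^l/l!$. This is the announced formula.
\end{proof}

\section{Proof of the main results and applications}\label{sect app}

\begin{proof}[Proof of Theorem \ref{thm main} and of Theorem \ref{thm bounds}\ref{it bounds}]
Let $h$ be given by Theorem \ref{thm kernel} and $L$ by Definition \ref{def rank}. We have $\det L\not\equiv0$ because $\rank Q^*=\nmin$. The Laurent polynomial $L(s)\sum_lH_ls^{-l}$ is the sum of $Q^*$ and of negative powers of $s$. Likewise, $L(s)s^{-r-1}$ is the sum of $L_{r+1}$ and of negative powers of $s$. Negative powers of $\partial$ turn measures into locally bounded functions. Therefore
$$
N=L(\partial)h_{1:\nmin}=Q^*\delta_0+L_{r+1}J+\tilde\nu=E+\tilde\nu,
$$
where $\tilde\nu$ is a measure without atoms. In particular $N$ is admissible. Lemma \ref{lem L} and Proposition \ref{prop atoms} give $\Tinf=\Tinf(N)=\Tinf(E)$, which is Theorem \ref{thm main}\ref{it E}.

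If $M^{(r)}$ is continuous, then $J=0$ and \ref{it cont} follows from \eqref{no atoms}. Assertion \ref{it finite} follows from Proposition \ref{prop finite}. The bounds of Theorem \ref{thm bounds}\ref{it bounds} follow from Proposition \ref{prop bounds} and \eqref{no atoms}.
\end{proof}

In practice, one computes $L$ and $Q^*$ at $x=0$, as in \cite{HO25}. One then adds the jumps through \eqref{def J} and \eqref{def E}, and looks for invisible functions. When $r=0$, $Q=0$ and $\rank H_1=\nmin$, we can take $L(s)=s\,\Id$. Then $Q^*=H_1$, and the entries of $E$ are
\begin{equation}\label{E zero}
E_{ji}=\frac{a_{m+j,i}(0)}{\sigma_{m+j,i}(0)}\,\delta_0+\sum_{z\in(0,1)}\frac{[a_{m+j,i}](z)}{\sigma_{m+j,i}(z)}\,\delta_{\theta_{m+j,i}(z)}.
\end{equation}

\subsection{A detailed example with one jump}

\begin{proposition}\label{prop thomae}
Let $m=2$, $p=1$, $Q=0$, and let $\Lambda$ be constant. Let $M=\one_{[0,\ell)}\bar M$, where $\bar M$ is a constant matrix with zero diagonal and $\bar m_{31}\bar m_{32}\neq0$. Assume that
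\begin{equation}\label{small ell}
0<\ell\,(T_1+T_3)\leq\min\ens{T_1,\ \frac{T_1+T_3-T_2}2}.
\end{equation}
Then
$$
\Tinf=\begin{dcases}(T_1+T_3)\left(1-\ell+\frac\ell q\right)&\text{if $\frac{T_2+T_3}{T_1+T_3}$ is rational with reduced denominator $q$,}\\
(T_1+T_3)(1-\ell)&\text{otherwise.}\end{dcases}
$$
\end{proposition}

\begin{proof}
Set $\tau_i=\ell(T_i+T_3)$ for $i=1,2$, and $\underline T=T_1+T_3-\tau_1$. By \eqref{small ell} we have $\ell<1$, $\tau_1<T_3$, $\underline T\geq T_0$ and $\underline T-T_2\geq\tau_1$. Moreover,
\begin{equation}\label{order}
T_2-\tau_2>T_1-\tau_1=\underline T-T_3.
\end{equation}
By \eqref{E zero}, the $i$-th entry of $E$ is a nonzero multiple of $\delta_0-\delta_{\tau_i}$. A function $\varphi$ that vanishes outside $[-T_3,0)$ is thus $T$-invisible if, and only if,
\begin{equation}\label{periods}
\varphi(t)=\varphi(t-\tau_i),\quad\forall t\in(T_i-T,0),\quad i=1,2.
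\end{equation}
This is a problem of two periods on an interval, as in \cite{FW65}.

By \eqref{order}, the indicator function of $\ens{-T_3}$ is $\underline T$-invisible. Let now $T=\underline T+\epsilon$ with $\epsilon>0$. Condition \eqref{periods} for $i=1$ says that $\varphi$ agrees on $(-T_3-\epsilon,0)$ with a $\tau_1$-periodic function $\psi$. In particular $\psi=0$ on $(-T_3-\epsilon,-T_3)$. By \eqref{order}, the condition for $i=2$ only involves points of $(-T_3-\epsilon,0)$. It says that $\psi=\psi(\cdot-\tau_2)$ on an interval of length $T-T_2>\tau_1$, and hence on $\R$.

Nonzero $T$-invisible functions thus correspond to nonzero functions $\psi$ that are invariant under $\tau_1\Z+\tau_2\Z$ and vanish on $(-T_3-\epsilon,-T_3)$. If $\tau_2/\tau_1$ is irrational, this group is dense and there is no such $\psi$. Otherwise the group is $(\tau_1/q)\Z$, and such a $\psi$ exists exactly when $\epsilon\leq\tau_1/q$. We can then take for $\psi$ the indicator function of $-T_3+(\tau_1/q)\Z$, for which $\varphi$ has finite support. Theorem \ref{thm main}\ref{it finite} gives the result.
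\end{proof}

The example of the introduction is the case $T_1=T_3=1$, $T_2=2\vartheta-1$, $\ell=1/8$.

\subsection{Optimality of the lower bound without boundary coupling}

To prove Theorem \ref{thm bounds}\ref{it sharp}, we choose commensurable delays and use the following consequence of Rosenbrock's structure theorem.

\begin{lemma}\label{lem ros}
Let $\sa_1\geq\cdots\geq\sa_m\geq0$ and $\sbb_1\geq\cdots\geq\sbb_m\geq1$ be integers such that $\sum_i\sa_i\geq m$ and $\scc_k=\sum_{i\geq k}(\sbb_i-\sa_i)\geq0$ for all $k$. Let $\mathcal X=\prod_j\R[\zeta]/(\zeta^{\sa_j})$. Then there are $V^1,\ldots,V^m\in\mathcal X$ such that the vectors $\zeta^lV^i$, $0\leq l<\sbb_i$, span $\mathcal X$ over $\R$.
\end{lemma}

\begin{proof}
Suppose that $\scc_1>0$ and let $i_0$ be the last index with $\sbb_{i_0}=\sbb_1$. Then $\sbb_{i_0}\geq2$. We also have $\scc_k>0$ for all $k\leq i_0$. Indeed, $\scc_k=0$ would give $\sbb_k\leq\sa_k$, hence $\sbb_i=\sbb_k\leq\sa_i$ for $i<k$, and so $\scc_1\leq0$. We may therefore lower $\sbb_{i_0}$ by one and keep the assumptions. Repeating this, we reduce to the case $\scc_1=0$. Then $\sum_{i\leq k}\sbb_i\leq\sum_{i\leq k}\sa_i$ for all $k$, with equality for $k=m$.

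Let $(\mathsf A,\mathsf B)$ be the Brunovsk\'y pair with controllability indices $\sbb_i$, and let $V^i$ be the columns of $\mathsf B$. The vectors $\mathsf A^lV^i$, $l<\sbb_i$, form a basis and $\mathsf A^{\sbb_i}V^i=0$. Rosenbrock's theorem \cite[Chapter 5, Section 4]{Ros70} states that, under the above inequalities, there is a matrix $\mathsf F$ such that $\mathsf A+\mathsf B\mathsf F$ has the invariant polynomials $\zeta^{\sa_j}$. The state space can then be identified with $\mathcal X$, with $\mathsf A+\mathsf B\mathsf F$ acting as multiplication by $\zeta$. Each vector $(\mathsf A+\mathsf B\mathsf F)^lV^i$ is the sum of $\mathsf A^lV^i$ and of a combination of basis vectors with smaller exponents. For $l<\sbb_i$, these vectors thus form a basis as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm bounds}\ref{it sharp}]
Let $T>\Tav$. For $\epsilon>0$, set
$$
\sa_j=\left\lceil\frac{T_{m+j}}\epsilon\right\rceil\ (j\leq\nmin),\qquad\sa_j=0\ (\nmin<j\leq m),\qquad\sbb_i=\left\lfloor\frac{T-T_i}\epsilon\right\rfloor-\nmin.
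$$
Since $T>\Tav$, we can fix $\epsilon$ so small that Lemma \ref{lem ros} applies. Write the $j$-th component of $\zeta V^i$ as $\sum_{1\leq l<\sa_j}v_{jil}\zeta^l$.

For $1\leq l<\sa_j$ we have $0<l\epsilon<T_{m+j}$, so there is $z_{jil}\in(0,1)$ with $\theta_{m+j,i}(z_{jil})=l\epsilon$. We let the only nonzero entries of $\Delta$ be
$$
\Delta_{m+j,i}=\sum_{1\leq l<\sa_j}v_{jil}\,\frac{\lambda_{m+j}\,d_i\,\sigma_{m+j,i}}{d_{m+j}}(z_{jil})\,\one_{[z_{jil},1]},\qquad j\leq\nmin,\ i\leq m.
$$
Adding $\varsigma\Delta$ to $M$ changes neither the functions $d_\alpha$ nor $Q^*=H_1$. By \eqref{E zero}, the echo measure $E$ of $M+\varsigma\Delta$ has the entries $E_{ji}=Q^*_{ji}\delta_0+\varsigma\sum_lv_{jil}\delta_{l\epsilon}$. Identifying $\delta_{l\epsilon}$ with $\zeta^l$, we view its columns as the elements
$$E^i=Q^{*i}+\varsigma\zeta V^i\in\mathcal X,$$
where $Q^{*i}$ is the $i$-th column of $Q^*$.

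For $k\geq0$, let $\mathcal W_k$ be the span of the $\zeta^lE^i$ with $l<\sbb_i+k$. As $\varsigma\to\infty$ we have $E^i/\varsigma\to\zeta V^i$. For large $\varsigma$, it follows that
$$\dim\mathcal W_0\geq\dim\zeta\mathcal X=\dim\mathcal X-\nmin.$$
Next, $\mathcal W_{k+1}=\mathcal W_k+\zeta\mathcal W_k$. If $\mathcal W_{k+1}=\mathcal W_k$, then $\mathcal W_k$ is invariant under $\zeta$. Since $\rank Q^*=\nmin$, it also satisfies $\mathcal W_k+\zeta\mathcal X=\mathcal X$. As $\zeta$ is nilpotent, this forces $\mathcal W_k=\mathcal X$. The dimension thus increases at each step until $\mathcal X$ is reached, and $\mathcal W_{\nmin}=\mathcal X$ for large $\varsigma$. This equality is the nonvanishing of a minor that is polynomial in $\varsigma$, so it holds for all but finitely many $\varsigma$.

Fix such a $\varsigma$. For $t\in(0,\epsilon)$, associate with a function $f$ the polynomial $\sum_lf(t+l\epsilon)\zeta^l$. Convolution with $E$, from $\prod_iL^2(0,(\sbb_i+\nmin)\epsilon)$ to $\prod_jL^2(0,\sa_j\epsilon)$, then acts for each $t$ by the same matrix, and this matrix is onto. Since $(\sbb_i+\nmin)\epsilon\leq T-T_i$ and $\sa_j\epsilon\geq T_{m+j}$, the operator $\opC^E_T$ is onto. Theorem \ref{thm main}\ref{it E} gives $\Tinf\leq T$.
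\end{proof}

\subsection{A H\"older continuous counterexample}

Consider the lacunary series
$$
\Omega(t)=\sum_{k\geq1}k2^{-k}\sin(2^kt)\quad(t\geq0),\qquad\Omega(t)=0\quad(t<0).
$$
It is H\"older continuous of every order $\gamma<1$, because $|\sin(2^kt)-\sin(2^kt')|\leq2(2^k|t-t'|)^\gamma$.

\begin{proposition}\label{prop holder}
Let $m=2$, $p=1$, $Q=0$, and let $\Lambda$ be constant. Let $\ell>0$ be so small that $(1-\ell)(T_2+T_3)>\max\ens{T_1+T_3,T_2}$. Let the only nonzero entries of $M$ be
$$
m_{31}(x)=\frac{T_1+T_3}{T_3},\qquad m_{32}(x)=\frac{T_2+T_3}{T_3}\,\Omega\big((T_2+T_3)(x-\ell)\big).
$$
Then $\Tinf=(1-\ell)(T_2+T_3)$.
\end{proposition}

Here $M$ is constant on $[0,\ell]$, and the rank condition of order $0$ holds with $Q^*=\begin{pmatrix}1&0\end{pmatrix}$. Thus $\THO=\max\ens{T_1+T_3,T_2}<\Tinf$. As $\ell\to0$, the minimal time even tends to Russell's bound $T_2+T_3$.

\begin{proof}
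Let $c=\ell(T_2+T_3)$, so that $c<T_3$. The row
$$\kappa^3(\xi,\tau)=\begin{pmatrix}1&\Omega(\tau+(T_2+T_3)\xi-c)&0\end{pmatrix}$$
solves \eqref{kappa}. Theorem \ref{thm back} and Lemma \ref{lem conv} only require $M\in L^\infty$, and \eqref{conv eq} reads
\begin{equation}\label{eq holder}
\int_0^\tau w_1(t)\,dt+\int_0^\tau\Omega(\tau-t-c)w_2(t)\,dt=0,\quad\forall\tau\in(0,T_3).
\end{equation}
If $T\geq T_2+T_3-c$, we may choose $w_1=0$ in $(0,T_3)$ and $w_2=0$ in $(0,T_3-c)$, and \eqref{eq holder} holds.

Assume now that system \eqref{syst G} is null controllable in some time $T\in(T_0,T_2+T_3-c)$. The solutions of \eqref{eq holder} form a closed subspace of $L^2(0,T)^2$, and by Lemma \ref{lem conv} its projection on $L^2(0,T)^2/X_T$ is onto. By the open mapping theorem, there is a bounded sequence $(w^k)$ of complex solutions with $w^k_2(t)=e^{\ii2^kt}$ in $(T-T_2,T)$. Along a subsequence, $f^k(t)=e^{-\ii2^kt}w^k_2(t)$ converges weakly to some $f\in L^2(0,T)$, and $f=1$ in $(T-T_2,T)$.

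Multiply \eqref{eq holder} by $e^{-\ii2^k\tau}\chi(\tau)$, with $\chi\in C^\infty_c(0,T_3)$, and integrate. The first term is $O(2^{-k})$ after an integration by parts. Hence
$$
\int_0^Tf^k(t)\left(\int_0^{+\infty}\Omega(t')e^{-\ii2^kt'}\chi(t+c+t')\,dt'\right)dt=O(2^{-k}).
$$
Expand $\Omega(t')e^{-\ii2^kt'}$ into exponentials. The zero frequency has the coefficient $k2^{-k}/(2\ii)$. All the other frequencies have modulus at least $2^{k-1}$, and the moduli of their coefficients sum to at most $\sum_jj2^{-j}$. After an integration by parts, the inner integral is therefore
$$
\frac{k2^{-k}}{2\ii}\int_{t+c}^{+\infty}\chi(\tau)\,d\tau+O(2^{-k}),
$$
uniformly in $t$. Dividing by $k2^{-k}$ and passing to the limit, we get
$$\int_c^{T_3}\chi(\tau)\int_0^{\tau-c}f(t)\,dt\,d\tau=0.$$
As $\chi$ is arbitrary, $f=0$ in $(0,T_3-c)$. This is a contradiction, because $T-T_2<T_3-c$.
\end{proof}

\begin{thebibliography}{HDMVK16}

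\bibitem[BKS02]{BKS02}
A.~B\"ottcher, Yu.~I. Karlovich and I.~M. Spitkovsky, \emph{Convolution operators and factorization of almost periodic matrix functions}, Birkh\"auser, Basel, 2002.

\bibitem[CMS20]{CMS20}
Y.~Chitour, G.~Mazanti and M.~Sigalotti, \emph{Approximate and exact controllability of linear difference equations}, J. \'Ec. polytech. Math. \textbf{7} (2020), 93--142.

\bibitem[CN19]{CN19}
J.-M. Coron and H.-M. Nguyen, \emph{Optimal time for the controllability of linear hyperbolic systems in one-dimensional space}, SIAM J. Control Optim. \textbf{57} (2019), 1127--1156.

\bibitem[CN21]{CN21}
J.-M. Coron and H.-M. Nguyen, \emph{Null-controllability of linear hyperbolic systems in one dimensional space}, Systems Control Lett. \textbf{148} (2021), 104851.

\bibitem[CSC06]{CSC06}
T.~Ceccherini-Silberstein and M.~Coornaert, \emph{The Garden of Eden theorem for linear cellular automata}, Ergodic Theory Dynam. Systems \textbf{26} (2006), 53--68.

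\bibitem[DO18]{DO18}
M.~Duprez and G.~Olive, \emph{Compact perturbations of controlled systems}, Math. Control Relat. Fields \textbf{8} (2018), 397--410.

\bibitem[Ele03]{Ele03}
G.~Elek, \emph{On the analytic zero divisor conjecture of Linnell}, Bull. London Math. Soc. \textbf{35} (2003), 236--238.

\bibitem[FW65]{FW65}
N.~J. Fine and H.~S. Wilf, \emph{Uniqueness theorems for periodic functions}, Proc. Amer. Math. Soc. \textbf{16} (1965), 109--114.

\bibitem[HDMVK16]{HDMVK16}
L.~Hu, F.~Di~Meglio, R.~Vazquez and M.~Krstic, \emph{Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs}, IEEE Trans. Automat. Control \textbf{61} (2016), 3301--3314.

\bibitem[HO21a]{HO21a}
L.~Hu and G.~Olive, \emph{Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls}, J. Math. Pures Appl. \textbf{148} (2021), 24--74.

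\bibitem[HO21b]{HO21b}
L.~Hu and G.~Olive, \emph{Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), Paper No.~96.

\bibitem[HO22]{HO22}
L.~Hu and G.~Olive, \emph{Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix}, J. Differential Equations \textbf{336} (2022), 654--707; arXiv:2109.08386.

\bibitem[HO25]{HO25}
L.~Hu and G.~Olive, \emph{A method to determine the minimal null control time of 1D linear hyperbolic balance laws}, arXiv:2503.13186.

\bibitem[HO26a]{HO26a}
L.~Hu and G.~Olive, \emph{Minimal null control time of some 1D linear hyperbolic balance laws with constant coefficients and properties of related kernel equations}, arXiv:2609.11118.

\bibitem[HO26b]{HO26b}
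L.~Hu and G.~Olive, \emph{Control of 1D first-order linear hyperbolic systems: a brief survey}, arXiv:2610.00139.

\bibitem[HOX26]{HOX26}
L.~Hu, G.~Olive and Z.~Xin, \emph{Minimal control time of some 1D first-order linear hyperbolic systems with row rank deficient boundary coupling matrix}, arXiv:2610.00140.

\bibitem[HVDMK19]{HVDMK19}
L.~Hu, R.~Vazquez, F.~Di~Meglio and M.~Krstic, \emph{Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems}, SIAM J. Control Optim. \textbf{57} (2019), 963--998.

\bibitem[Ing36]{Ing36}
A.~E. Ingham, \emph{Some trigonometrical inequalities with applications to the theory of series}, Math. Z. \textbf{41} (1936), 367--379.

\bibitem[KL05]{KL05}
V.~Komornik and P.~Loreti, \emph{Fourier series in control theory}, Springer, New York, 2005.

\bibitem[Ros70]{Ros70}
H.~H. Rosenbrock, \emph{State-space and multivariable theory}, Nelson, London, 1970.

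\bibitem[Rus78]{Rus78}
D.~L. Russell, \emph{Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions}, SIAM Rev. \textbf{20} (1978), 639--739.

\bibitem[Wec82]{Wec82}
N.~Weck, \emph{A remark on controllability for symmetric hyperbolic systems in one space dimension}, SIAM J. Control Optim. \textbf{20} (1982), 1--8.

\bibitem[WF76]{WF76}
W.~A. Wolovich and P.~L. Falb, \emph{Invariants and canonical forms under dynamic compensation}, SIAM J. Control Optim. \textbf{14} (1976), 996--1008.

\end{thebibliography}

\end{document}
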